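# Triggering Aggregations in Convergence-Preserving Federated Learning: The Many-Site Competitive Ratio and Private Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated model trained on drifting telemetry must be re-aggregated, and each site must decide from its own data when to ask for this. We count the aggregations needed online to keep the excess risk at most $\varepsilon'$ in every time slot. The benchmark knows the input, uses the best local triggers, and meets a tolerance $\varepsilon<\varepsilon'$. We allow every continuous $[0,1]$-valued loss on compact model and data spaces, convex or not. Mixtures of models may be deployed, and computation and message sizes are not charged.

We introduce the *challenger number* $\chi$ of a learning task. For $\chi>1$ and sufficiently many sites $k$, the optimal competitive ratio is $k\chi$ for deterministic schedulers, and $\chi$ for randomized schedulers that are accurate in expectation on oblivious inputs. Both statements hold up to an $O(\eta)$ shift of the tolerances and factors polynomial in $1/\eta$ and a representation dimension $D$; having $k\ge D/\eta$ sites suffices. We deduce that the logarithm of the many-site randomized ratio is equivalent to the sample complexity of pure differentially private learning, up to changes of accuracy and accuracy-dependent constants.

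**Index Terms:** Federated Learning, Network Telemetry, Competitive Analysis, Distributed Monitoring, Differential Privacy

## I. Introduction

Network telemetry gives each site a changing stream of training data. Federated learning fits one model to all these streams, but every global aggregation crosses the wide-area network. An operator therefore wants to aggregate only when the model is in danger of becoming inaccurate.

Jin et al. [1] pose this as a problem of competitive analysis. Their formulation links a large change in local telemetry to a later global aggregation, and asks that convergence be preserved. However, it fixes the trigger in advance and represents convergence by a required number of aggregations. This leaves the underlying question open: *if the deployed model must actually stay near-optimal, and any trigger is allowed, what competitive ratio is possible?* There are three obstacles.

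First, accuracy is global while triggers are local. Large changes at different sites can cancel, and small ones can reinforce each other.

Second, the offline scheduler can fit both its model and its triggers to the future. The online scheduler must learn both without losing accuracy in the meantime.

Third, the answer depends on the learning task. Models such as the LSTM of [1] have no convexity to exploit.

Earlier competitive analyses treat a single observer [2], scalar quantities [3, 4], or order relations [5, 6]. Work on triggers for general functions and learned models [7–9] provides correct triggers, but does not determine the optimal ratio.

This paper answers the question for all continuous bounded losses on compact spaces. We isolate the aggregation decisions of [1], charge one unit for each, and allow mixtures of models. The benchmark is the best offline schedule with local triggers and a smaller tolerance.

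We first define a one-shot game in which a random *challenger* tries to beat an incumbent model. Its inverse value $\chi$ bounds the competitive ratio from above for any number of sites (Theorem 1), and from below once there are enough sites (Theorem 2). The bounds agree up to the shift and polynomial factors stated in the abstract. To that precision, no trigger improves on comparing an incumbent with a panel of challengers.

We then show that the logarithm of the many-site randomized ratio is governed by the sample complexity of pure differentially private learning (Theorem 3), although the scheduling problem has no privacy requirement. In particular, a family of tasks has polynomial ratios, for all fixed tolerances and uniformly in the number of sites, exactly when it is privately learnable from logarithmically many samples at every fixed accuracy.

Finally, we evaluate the bounds at fixed tolerances. A threshold detector with $d$ levels has ratio $O(\log d)$ at one site and $\widetilde\Theta(d)$ at many sites. For tracking a $d$-dimensional average over many sites, with $\alpha>1$ times the offline error, the randomized ratio is $(\alpha/\sqrt{\alpha^2-1})^d$ up to polynomial factors. Section V gives the tolerance ranges for these examples.

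## II. System Model and Problem Formulation

### A. A Motivating Example

Suppose the server tracks the average of two sites holding $\xi_t$ and $-\xi_t$, where the $\xi_t$ are independent random signs. The average never changes, so an all-seeing scheduler aggregates once. Yet neither site can distinguish the current slot from one in which both hold the same sign. Any scheduler whose error is bounded by a constant below $1$ must therefore aggregate in a constant fraction of the slots. A useful benchmark may know the future, but it must also use local triggers, as in [5].

### B. System Settings and Models

**Learning Task:** A task consists of compact metric spaces $W$ of parameters and $Z$ of records, and a continuous loss $\ell:W\times Z\to[0,1]$. A *state* is a Borel probability measure $p$ on $Z$, such as the empirical distribution of a telemetry window. A *model* is a Borel probability measure $u$ on $W$, and $w\in W$ is identified with its point mass. For convex losses on a convex $W$, a mixture can be replaced by its mean.

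Extend $\ell$ by taking expectations, and put
$$\ell^*(p)=\min_w\ell(w,p),\qquad \rho(u,p)=\ell(u,p)-\ell^*(p),\qquad g_u(w,p)=\ell(u,p)-\ell(w,p).$$
The *excess risk* $\rho\in[0,1]$ is affine in $u$. The *gain* $g_u\in[-1,1]$ is affine in $p$, and $\rho(u,p)=\max_w g_u(w,p)$.

**Telemetry:** Site $i\in\{1,\dots,k\}$ has state $p_{it}$ in slot $t\in\{1,\dots,T\}$. The global state is $\bar p_t=\frac1k\sum_i p_{it}$. The input is arbitrary but does not depend on the scheduler's random bits. The scheduler is not told $T$.

**Control Decisions:** After seeing $p_{it}$, site $i$ may raise a flag. Its decision may use its own history, everything learned in earlier aggregations, the clock, and shared or private random bits. An aggregation occurs in slot 1 and in every slot with a flag. An aggregation planned by the server is treated as a flag of site 1.

During an aggregation the parties may exchange any information and replace the deployed model. Otherwise they do not communicate and the model is unchanged. Let $v_t$ be the model deployed at the end of slot $t$.

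**Convergence:** A deterministic scheduler is *$\varepsilon'$-accurate* if $\rho(v_t,\bar p_t)\le\varepsilon'$ for every input and every $t$. For a randomized scheduler we require $E\,\rho(v_t,\bar p_t)\le\varepsilon'$.

**System Cost:** The cost $\mathrm{ALG}$ is the number of aggregations.

### C. Problem Formulation

A *hybrid* of an interval $J$ is a state $\frac1k\sum_i p_{it_i}$ with $t_1,\dots,t_k\in J$. Call $J$ *$\varepsilon$-calm* if some model $u$ has $\rho(u,q)\le\varepsilon$ for all hybrids $q$ of $J$. Single slots are $0$-calm, and subintervals of calm intervals are calm. Let $\mathrm{OPT}$ be the least number of $\varepsilon$-calm intervals that partition $[1,T]$.

This is the cost of the best offline scheduler with local triggers. At each aggregation such a scheduler installs a model and one arbitrary safe set per site. The model must be $\varepsilon$-optimal whenever all sites are in their sets, and leaving a set causes an aggregation.

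**Algorithmic Goal:** Fix $0<\varepsilon<\varepsilon'\le1$. Let $R_{\rm det}(k)$ and $R_{\rm rand}(k)$ be the infima of those $R\ge1$ for which a deterministic, respectively randomized, $\varepsilon'$-accurate scheduler satisfies
$$E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}+\text{const}$$
on all inputs, with a constant independent of the input.

## III. Algorithm Design

**Preliminaries:** We use two parameters of a task. The first adapts the representation dimension of Beimel, Nissim and Stemmer [10]. For $a>0$, let $D(a)$ be the least $D\ge1$ for which some *prior* $Q$ on $W$ satisfies
$$Q\{w:\rho(w,p)\le a\}\ge e^{-D}\quad\text{for every state }p. \tag{1}$$
The uniform measure on a fine net shows that $D(a)$ is finite. The least value is attained because the measure of a closed set is upper semicontinuous in $Q$. For finite $W$ we have $D(a)\le\max\{1,\ln|W|\}$.

The second is the **challenger number**. For $0\le a<b$, let $\mathcal B(v)=\{p:\rho(v,p)\ge b\}$ and define
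$$\frac1{\chi(a,b)}=\inf_u\ \sup_{v,\nu}\ \inf_{p\in\mathcal B(v)}\ E_{w\sim\nu}\,[g_u(w,p)-a]^+ . \tag{2}$$
Here $u,v,\nu$ range over probability measures on $W$, and the infimum over an empty set is $1$.

In words, given an incumbent $u$, we choose a model $v$ to deploy and a *panel* $\nu$ of challengers. Whenever $v$ is inaccurate, a noticeable part of the panel must beat the incumbent by more than $a$. The number $\chi(a,b)\ge1$ is nondecreasing in $a$ and nonincreasing in $b$.

We use the minimax theorem [11] in this form: for a continuous bi-affine function on a product of two nonempty compact convex sets, the min-max equals the max-min. Sets of measures carry the weak topology.

**Lemma 1.** *Suppose $\chi=\chi(a,b)$ is finite.*

*(i) For every $u$ there are $v_u$ and a finitely supported $\nu_u$ with $E_{w\sim\nu_u}[g_u(w,p)-a]^+\ge1/(2\chi)$ for all $p\in\mathcal B(v_u)$.*

*(ii) If $1<\chi'<\chi$, there is a model $u$ with the following property. For every $v$, some finitely supported distribution $\mu_v$ on $\mathcal B(v)$ has $E_{p\sim\mu_v}[g_u(w,p)-a]^+\le1/\chi'$ for all $w$.*

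*Proof.* The payoff is uniformly continuous in $(w,p)$. Moving either player's distribution to a fine finite net therefore changes all expected payoffs arbitrarily little. This and (2) give (i).

For (ii), take $u$ whose value in (2) is strictly below $1/\chi'<1$. Every $\mathcal B(v)$ is then nonempty and compact. Apply the minimax theorem to distributions on $W$ and on $\mathcal B(v)$, and pass to a net. ∎

From now on, fix
$$0<\eta\le\min\{\varepsilon/4,\ (\varepsilon'-\varepsilon)/10\},\qquad D=D(\eta),$$
and a prior $Q$ satisfying (1) with $a=\eta$. Write
$$\chi^+=\chi(\varepsilon+4\eta,\varepsilon'-4\eta),\qquad \chi^-=\chi(\varepsilon-4\eta,\varepsilon'+4\eta).$$
Lemma 4(i) below gives $\chi^-\le\chi^+\le e^D/\eta$, so both are finite.

The next lemma uses the minimax argument familiar from the hard-core lemma [12].

**Lemma 2.** *For every model $v$ there is a model $\tilde v\le e^DQ$ with $\ell(\tilde v,p)\le\ell(v,p)+\eta$ for all $p$.*

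*Proof.* The models dominated by $e^DQ$ form a compact convex set. For each $p$, this set contains $Q$ conditioned on $\{w:\rho(w,p)\le\eta\}$, whose loss on $p$ is at most $\ell(v,p)+\eta$. Apply the minimax theorem to $\ell(\tilde v,p)-\ell(v,p)$. ∎

**Algorithm Overview:** Algorithm 1 stays accurate until it has proved that the elapsed interval is not calm. Repeating it gives the deterministic scheduler. Algorithm 2 runs it on a sample of sites to remove the dependence on $k$.

### A. Challenger Triggers with Online Learning

Algorithm 1 works on a list of $m$ sites. A site listed several times plays each role separately, and hybrids and calmness for the list are defined accordingly. The incumbent follows exponential weights [13]. Each site remembers the largest gain it has reported for each challenger. It flags when the panel average of these records would grow by a fixed step, in the manner of distributed counters [14].

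> **Algorithm 1: One Phase.** Input: a list of $m$ sites and tolerances $a,b$. The phase starts during an aggregation, and $t$ denotes the current slot.
>
> 1. Set $M=\lceil D/(2\eta^2)\rceil$ and $\theta=1/(2\chi(a+2\eta,b))$.
> 2. For stages $j=1,\dots,M$, perform Steps 3–6. Then return.
> 3. Let $u=u_j$ have density proportional to $\exp(-4\eta\sum_{r<j}\ell(w,q_r))$ with respect to $Q$. Take $(v,\nu)=(v_u,\nu_u)$ from Lemma 1(i) for the pair $(a+2\eta,b)$.
> 4. Each listed site sets $h_i(w)=g_u(w,p_{it})$ for $w\in\operatorname{supp}\nu$.
> 5. While $\frac1m\sum_i h_i(w)\le a+2\eta$ for all $w\in\operatorname{supp}\nu$:
>    - Deploy $v$ and wait for the next aggregation. Listed site $i$ flags when $E_{w\sim\nu}[g_u(w,p_{it})-h_i(w)]^+\ge\theta$.
>    - In that aggregation, each listed site sets $h_i\leftarrow\max\{h_i,\ g_u(\cdot,p_{it})\}$.
> 6. Choose $w$ violating the condition of Step 5. Let $q_j$ be the average of the states at which the values $h_i(w)$ were attained.

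The deterministic scheduler uses all $k$ sites, $a=\varepsilon$ and $b=\varepsilon'$. When a phase returns, the next one starts in the same aggregation.

### B. Randomized Site Sampling

The sample is drawn once and enlarged when it produces a false alarm. Deploying $\tilde v$ in place of $v$ prevents overfitting to the sampled sites.

> **Algorithm 2: Randomized Scheduler.**
>
> 1. Draw independent uniform sites $I_1,I_2,\dots$. List $j$ consists of the first $m_j=2^jm_0$ draws, where $m_0=\lceil2\eta^{-2}(D+\ln(8/\eta))\rceil$.
> 2. Start an *epoch* in the current slot $s$, at level $j=0$.
> 3. Run Algorithm 1 on list $j$ with $a=\varepsilon+2\eta$ and $b=\varepsilon'-4\eta$, deploying $\tilde v$ from Lemma 2 in place of $v$.
> 4. When it returns in slot $t$, use that aggregation to test whether $[s,t]$ is $\varepsilon$-calm for all $k$ sites. If so, increase $j$ by one and go to Step 3. Otherwise go to Step 2.

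## IV. Performance Analysis

**Preliminaries:** An algorithm is *purely private* if replacing one input record changes the probability of any event by at most a factor $e$. Let $N(a)\ge1$ be the least sample size with which a purely private algorithm, given independent records from any $p$, outputs $w\in W$ satisfying $\rho(w,p)\le a$ with probability at least $1/2$. In this section, $c$ and $C$ are positive absolute constants.

**Analysis Overview:** Lemma 3 analyzes one phase. Theorems 1 and 2 together characterize the competitive ratio. Lemma 4 relates the two task parameters and leads to Theorem 3.

**Lemma 3.** *A phase started in slot $s$ has the following properties.*

*(i) Whenever a slot ends with the phase still running, $\rho(v,p)<b$, where $p$ is the current average state of the list.*

*(ii) It causes at most $4mM\chi(a+2\eta,b)$ aggregations after slot $s$.*

*(iii) If it returns in slot $t$, then $[s,t]$ is not $a$-calm for the list. In particular $t>s$.*

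*Proof.* Given in Section IV-A, by two potential arguments. ∎

**Theorem 1.** *For every task and every $k\ge1$,*
$$R_{\rm det}(k)\le\frac{4D}{\eta^2}\,k\chi^+,\qquad R_{\rm rand}(k)\le\frac{96\,D\,(D+\ln(8/\eta))}{\eta^4}\,\chi^+ .$$

*Proof.* Given in Section IV-B, from Lemmas 2 and 3. ∎

**Theorem 2.** *For every task and every $k\ge1$, with $\lambda=e^{-D/(\eta k)}$,*
$$R_{\rm det}(k)\ge\frac{\lambda\eta^2}{16}\,k(\chi^--1),\qquad R_{\rm rand}(k)\ge\frac{\lambda\eta^2}{16}\,(\chi^--1).$$
*In particular, $\lambda\ge1/e$ when $k\ge D/\eta$.*

*Proof.* Given in Section IV-C, from Lemma 1(ii). ∎

**Lemma 4.** *Let $0<a<b$ and $a\le1$.*

*(i) If $b\le1$ and $0<\zeta<b-a$, then $\chi(a,b)\le e^{D(\zeta)}/(b-a-\zeta)$.*

*(ii) $D(2b)\le a^{-1}\ln(2\chi(a,b))+\ln(4/a)$.*

*Proof.* Given in Section IV-D, by chaining challengers. ∎

**Theorem 3.** *Take $\eta=\min\{\varepsilon/8,(\varepsilon'-\varepsilon)/10\}$. For every task and every $k\ge D(\eta)/\eta$,*
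$$c\,\varepsilon\,\varepsilon'^2\,N(12\varepsilon')-C\ln\frac1\eta\ \le\ \ln R_{\rm rand}(k)\ \le\ 3N(\eta)+C\ln\frac1\eta .$$
*The upper bound holds for all $k$. Consequently, for a family of tasks indexed by $d$ and any function $f(d)\ge1$, the following are equivalent:*

- *$\sup_k\ln R_{\rm rand}(k)=O(f(d))$ for all fixed $0<\varepsilon<\varepsilon'\le1$;*
- *$N(a)=O(f(d))$ for every fixed $a>0$.*

*Proof.* Given in Section IV-E, from the preceding results. ∎

### A. Proof of Lemma 3

(i) At the end of such a slot the condition of Step 5 holds. Every listed site has $E_\nu[g_u(w,p_{it})-h_i(w)]^+<\theta$, because it either stayed silent or has just updated $h_i$. Since $g_u$ is affine in the state,
$$E_\nu[g_u(w,p)-a-2\eta]^+\le\frac1m\sum_iE_\nu[g_u(w,p_{it})-h_i(w)]^+<\theta .$$
Lemma 1(i) now gives $p\notin\mathcal B(v)$.

(ii) Within a stage, $E_\nu h_i$ lies in $[-1,1]$ and never decreases. Each flag of site $i$ raises it by at least $\theta$. Hence each of the $M$ stages has at most $2m/\theta$ flags.

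(iii) Put $\Phi_j=E_Q\exp(-4\eta\sum_{r\le j}\ell(w,q_r))$ and $\bar q=\frac1M\sum_jq_j$. Hoeffding's lemma and (1) give, respectively,
$$\ln\frac{\Phi_j}{\Phi_{j-1}}\le-4\eta\,\ell(u_j,q_j)+2\eta^2,\qquad \ln\Phi_M\ge-D-4\eta M(\ell^*(\bar q)+\eta).$$
Summing the first inequality and using $\Phi_0=1$ yields
$$\frac1M\sum_j\ell(u_j,q_j)\le\ell^*(\bar q)+\eta+\frac\eta2+\frac D{4\eta M}\le\ell^*(\bar q)+2\eta .$$

Each $q_j$ is a hybrid of $[s,t]$. If a model $u^*$ witnessed that this interval is $a$-calm, we would have
$$\ell^*(\bar q)\le\ell(u^*,\bar q)\le\frac1M\sum_j\ell^*(q_j)+a.$$
The average of $\rho(u_j,q_j)$ would then be at most $a+2\eta$. But Step 6 makes every one of these terms larger than $a+2\eta$. ∎

### B. Proof of Theorem 1

Partition $[1,T]$ greedily from the left into maximal $\varepsilon$-calm *blocks* $J_1,J_2,\dots$. Since calmness passes to subintervals, there are exactly $\mathrm{OPT}$ blocks.

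**Deterministic scheduler.** Accuracy follows from Lemma 3(i). By Lemma 3(iii), different phases start in different blocks. Lemma 3(ii) gives $\mathrm{ALG}\le1+4kM\chi^+\,\mathrm{OPT}$, and $M\le D/\eta^2$.

**Accuracy of Algorithm 2.** Define
$$\pi_j=e^{D-m_j\eta^2/2}\le(\eta/8)^{2^j},\qquad\text{so that}\qquad\sum_j\pi_j\le\frac\eta4,\quad\sum_j2^j\pi_j\le\frac14 .$$
Fix a slot $t$ and a minimizer $w^*$ of $\ell(\cdot,\bar p_t)$. Let $p^{(j)}$ be the average state of list $j$ in this slot, and put
$$\Delta_j(w)=g_w(w^*,\bar p_t)-g_w(w^*,p^{(j)})\le2.$$
For fixed $w$, Hoeffding's inequality gives $\Pr[\Delta_j(w)>\eta]\le e^{-m_j\eta^2/2}$.

Whichever level $j$ is in use, Lemmas 2 and 3(i) imply
$$\rho(\tilde v,\bar p_t)\le\rho(\tilde v,p^{(j)})+E_{w\sim\tilde v}\Delta_j(w)\le(\varepsilon'-3\eta)+\eta+2e^D\sum_{l\ge0}Q\{\Delta_l>\eta\}.$$
The right side does not depend on the level or the deployed model. Its expectation is at most $\varepsilon'-2\eta+2\sum_l\pi_l\le\varepsilon'$.

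**Cost of Algorithm 2.** Call level $j$ *bad* for a block $J$ if $J$ is not $(\varepsilon+2\eta)$-calm for list $j$. We claim that this has probability at most $\pi_j$.

Let $u$ witness that $J$ is $\varepsilon$-calm, and put $H_i(w)=\max_{t\in J}g_u(w,p_{it})$. Then $\frac1k\sum_iH_i(w)\le\varepsilon$ for all $w$. If level $j$ is bad, some hybrid $q$ of the list has $\rho(u,q)>\varepsilon+2\eta$. Applying (1) to $q$ gives
$$Q\Big\{w:\frac1{m_j}\sum_{l\le m_j}H_{I_l}(w)>\varepsilon+\eta\Big\}\ge e^{-D}.$$
By Hoeffding's inequality the left side has expectation at most $e^{-m_j\eta^2/2}$. Markov's inequality proves the claim.

Different epochs start in different blocks, since a completed epoch is not calm. Let $j_r$ be the largest level that is bad for $J_r$ or $J_{r+1}$, and set $j_r=-1$ if there is none. For the last block, take $J_{r+1}$ empty. The claim gives
$$E\,2^{j_r}\le\tfrac12+2\sum_j2^j\pi_j\le1.$$

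Consider an epoch starting in $J_r$. By the maximality of $J_{r+1}$, every calm interval starting in $J_r$ lies in $J_r\cup J_{r+1}$. Hence so does every phase after which this epoch raises its level. At most one such phase meets both blocks. Each of the others lies in one block, so its level is bad by Lemma 3(iii).

It follows that levels $j_r+1$ and $j_r+2$ cannot both be raised, so the epoch never passes level $j_r+2$. Its cost is at most
$$\sum_{j\le j_r+2}4m_jM\chi^+\le32\,m_0M\chi^+\,2^{j_r}.$$
Summing over blocks gives $E[\mathrm{ALG}]\le1+32m_0M\chi^+\,\mathrm{OPT}$. Finally, $m_0\le3\eta^{-2}(D+\ln(8/\eta))$. ∎

### C. Proof of Theorem 2

The adversary presents states that would invalidate the deployed model if all sites held them, so the sites must report. But no single challenger benefits from many of these states, so long intervals remain calm.

Assume $\chi^->1$ and take $1<\chi'<\chi^-$. Put $a=\varepsilon-4\eta$ and $b=\varepsilon'+4\eta$, and take $u$ and the distributions $\mu_v$ from Lemma 1(ii). We prove the bounds with $\chi'$ in place of $\chi^--1$, and then let $\chi'\uparrow\chi^-$.

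**Step 1: The offline cost.** Consider an infinite random input of the following form. In each slot, $r$ states are drawn, each from some $\mu_v$ with $v$ determined by the earlier draws. They are given to distinct sites. Any remaining sites hold a state $p^\circ$ with $\rho(u,p^\circ)\le a+\eta$. We claim that, on the first $T$ slots,
$$E[\mathrm{OPT}]\le\frac{4T}n+3,\qquad\text{provided that }n:=\Big\lfloor\frac{\lambda\eta k\chi'}{2r}\Big\rfloor\ge1. \tag{3}$$

Condition on any history and consider the next $n$ slots. Let $Y(w)$ be the sum of $[g_u(w,p)-a]^+$ over the $nr$ states drawn in them. Each summand lies in $[0,1]$ and has conditional mean at most $1/\chi'$. Thus, for $s\ge0$,
$$E\,e^{sY(w)}\le\exp\big((e^s-1)\,nr/\chi'\big).$$
Put $x=2\eta k$, so that $nr/\chi'\le\lambda x/4$. Choosing $e^s=4/\lambda$ gives
$$\Pr[Y(w)\ge x]\le(e\lambda/4)^x\le\lambda^x=e^{-2D}.$$

Every hybrid $q$ of these slots satisfies $g_u(w,q)\le a+\eta+Y(w)/k$. If the slots are not $\varepsilon$-calm, some hybrid has $\rho(u,q)>a+4\eta$. By (1), a set of $w$ of $Q$-measure at least $e^{-D}$ then has $g_u(w,q)>a+3\eta$, and hence $Y(w)>x$. Markov's inequality bounds the probability of this event by $e^De^{-2D}<1/2$.

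Now set $\tau_0=0$, and let $\tau_{j+1}$ be the first $t$ for which $(\tau_j,t]$ is not calm, or $\infty$ if there is none. Let $K$ count the indices $j\ge0$ with $\tau_j\le T$. The gaps between these times and the single slots $\tau_j$, $j\ge1$, are calm, so $\mathrm{OPT}\le2K-1$.

Each counted index has $\tau_{j+1}>\tau_j+n$ with conditional probability at least $1/2$. At most $T/n+1$ counted indices can have this property. Hence $E[K]\le2T/n+2$, which proves (3).

**Step 2: Randomized schedulers.** Given the input before slot $t\ge2$, let $\bar v$ be the average of $v_{t-1}$ over the scheduler's random bits. Give the $k$ sites independent states from $\mu=\mu_{\bar v}$. In slot 1, use any $\mu_v$. This input is independent of the random bits actually used.

Fix the past input. For each value of the random bits, let $s_i$ be the $\mu$-probability that site $i$ flags in slot $t$, and put $S=\sum_is_i$.

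Consider the alternative continuation in which all sites receive the same $p\in\operatorname{supp}\mu$. Accuracy on that input requires
$$\varepsilon'\ge E\,\rho(v_t,p)\ge\rho(\bar v,p)-\Pr[\text{aggregation}]\ge\varepsilon'+4\eta-\Pr[\text{aggregation}].$$
Averaging over $p\sim\mu$ and taking a union bound over sites gives $E\min\{1,S\}\ge4\eta$.

In the actual continuation, the flags are independent once the random bits are fixed. An aggregation therefore has probability at least
$$E[1-e^{-S}]\ge\tfrac12E\min\{1,S\}\ge2\eta.$$
So $E[\mathrm{ALG}]\ge2\eta T$.

Apply (3) with $r=k$ and let $T\to\infty$. If $n\ge1$, we obtain $R_{\rm rand}\ge\eta n/2\ge\lambda\eta^2\chi'/8$. If $n=0$, the required bound is below $1$ and holds trivially.

**Step 3: Deterministic schedulers.** In slot $t\ge2$, draw $p\sim\mu_{v_{t-1}}$. If all sites received $p$, accuracy would force an aggregation. Hence some site flags on seeing $p$, whatever the others see. Give $p$ to that site and a fixed state $p^\circ$ to all others. In slot 1, use any $\mu_v$ and any site. Then $\mathrm{ALG}=T$.

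Suppose first that $\chi'\ge1/\eta$. Let $p^\circ$ be the mean of any one $\mu_v$. Then $g_u(w,p^\circ)\le a+1/\chi'\le a+\eta$ for all $w$, so Step 1 applies with $r=1$. It gives
$$R_{\rm det}\ge\max\{1,n/4\}\ge\lambda\eta k\chi'/16.$$

Suppose instead that $\chi'<1/\eta$, and take any $p^\circ$. A hybrid of at most $\varepsilon k$ slots differs from $p^\circ$ at no more than $\varepsilon k$ sites. A minimizer for $p^\circ$ is therefore $\varepsilon$-optimal for it. Thus
$$R_{\rm det}\ge\max\{1,\lfloor\varepsilon k\rfloor\}\ge2\eta k\ge\eta^2k\chi'.$$
Both cases imply the required bound. ∎

### D. Proof of Lemma 4

(i) In (2), take $v=u$ and let $\nu$ be a prior for $D(\zeta)$. If $\rho(u,p)\ge b$, every $w$ with $\rho(w,p)\le\zeta$ has $g_u(w,p)\ge b-\zeta$. Such $w$ have measure at least $e^{-D(\zeta)}$.

(ii) We turn panels, which only improve on an incumbent, into a prior that finds near-optimal parameters. Put $\theta=1/(2\chi(a,b))$. Fix $w_0\in W$ and generate a chain by drawing $w_{j+1}\sim\nu_{w_j}$, using Lemma 1(i). Choose $j$ uniformly from $\{0,\dots,\lfloor1/a\rfloor\}$ and output a draw from $v_{w_j}$. The law $Q'$ of the output does not depend on any state.

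Fix a state $p$, and call $w$ *good* if $\rho(v_w,p)<b$. Suppose $w_j$ is not good. Since the payoff in Lemma 1(i) is at most $1$, with conditional probability at least $\theta$ we have
$$\ell(w_{j+1},p)<\ell(w_j,p)-a.$$
Induction on $h=\lfloor\ell(w,p)/a\rfloor$ now shows that the chain from $w$ reaches a good point within $h$ steps with probability at least $\theta^h$. Indeed, for $h=0$ no such decrease is possible, so $w$ is good; and each decrease lowers $h$ by at least one.

The chosen $w_j$ is therefore good with probability at least $\theta^{1/a}a/2$. In that case Markov's inequality gives $v_{w_j}\{w:\rho(w,p)\le2b\}\ge1/2$. Hence
$$Q'\{w:\rho(w,p)\le2b\}\ge\theta^{1/a}a/4,$$
which proves (ii). ∎

### E. Proof of Theorem 3

For $0<a\le3$ we have
$$D(a)\le N(a)+1,\qquad N(4a)\le C\,D(a)/a^2. \tag{4}$$
This is the argument of [10], which we repeat for general losses.

For the first inequality, use as a prior the private learner's output distribution on one fixed data set. Replacing all $N(a)$ records changes probabilities by at most $e^{N(a)}$. So this prior gives mass at least $e^{-N(a)}/2$ to the $a$-optimal parameters of every state.

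For the second, draw $s=\lceil3e^{D(a)}\rceil$ candidates from a prior for $D(a)$. Given $n$ records, select a candidate with probability proportional to $e^{-n\hat\ell/2}$, where $\hat\ell$ is its empirical loss. This exponential mechanism [15] is purely private. Its output is $4a$-optimal unless one of three events occurs:

- No candidate is $a$-optimal. This has probability at most $e^{-3}$.
- Some empirical loss is off by more than $a$. This has probability at most $2se^{-2na^2}$.
- The selected empirical loss exceeds the smallest by more than $a$. This has probability at most $se^{-na/2}$.

Some $n=O(D(a)/a^2)$ makes the total less than $1/2$, proving (4).

**Upper bound.** Theorem 1 and $\chi^+\le e^D/\eta$ give $\ln R_{\rm rand}\le3D+C\ln(1/\eta)$. Apply (4).

**Lower bound.** Monotonicity gives $\chi^-\ge\chi(\varepsilon/2,3\varepsilon'/2)$. By Lemma 4(ii),
$$\ln\chi^-\ge\frac\varepsilon2D(3\varepsilon')-\frac\varepsilon2\ln\frac8\varepsilon-\ln2\ge\frac\varepsilon2D(3\varepsilon')-2 .$$
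For $k\ge D/\eta$, Theorem 2 and $R_{\rm rand}\ge1$ give $R_{\rm rand}\ge\eta^2\chi^-/(32e)$. Apply (4) with $a=3\varepsilon'$.

**Equivalence.** One direction is the upper bound. For the other, given $a\le1$, apply the lower bound with $\varepsilon'=a/12$ and $\varepsilon=a/24$. ∎

## V. Analytical Evaluations

Throughout this section the tolerances are fixed and $d\to\infty$. Implicit constants may depend on the tolerances unless stated otherwise.

### A. One Site versus Many

With one site, every task has $R_{\rm det}(1)\le D/\eta^2$. The site deploys $u_j$ itself and ends stage $j$, with $q_j=p_{1t}$, as soon as $\rho(u_j,p_{1t})>\varepsilon+2\eta$. The proof of Lemma 3(iii) applies unchanged. The challenger number therefore measures a cost of distributing the data.

Consider a detector that reports an anomaly when a queue length $x\in\{1,\dots,d\}$ exceeds a threshold $w\in\{0,\dots,d\}$, under the 0–1 loss. For $1\le j<d$, let $p_j$ be uniform on the labeled records $(j,0)$ and $(j+1,1)$. Threshold $j$ has loss $0$ on $p_j$, and all others have loss $1/2$.

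In (2), take the incumbent to be threshold $0$, and let $b\le1/4$. For any $v$, at least $d-2$ of the $p_j$ lie in $\mathcal B(v)$. For one of these, $\nu(\{j\})\le1/(d-2)$. Hence $\chi(a,b)\ge2(d-2)$. Also $D\le\ln(d+1)$.

For $\varepsilon'<1/4$ and $k$ at least a suitable multiple of $\log d$, Theorems 1 and 2 give
$$\Omega(d)\le R_{\rm rand}(k)\le O(d\log^2d),\qquad\text{whereas}\qquad R_{\rm det}(1)=O(\log d).$$

### B. Sparse Predictors

Let $\|w\|_1\le1$ and $\|x\|_\infty\le1$ in $\mathbb R^d$, and let the loss be $1$-Lipschitz in $\langle w,x\rangle$, not necessarily convex. Write $w$ as the mean of a random vector in $\{0,\pm e_1,\dots,\pm e_d\}$. An average of $s$ independent copies changes each prediction by at most $s^{-1/2}$ in expectation; this is Maurey's sampling argument.

Hence $D\le\lceil\eta^{-2}\rceil\ln(2d+1)$. By Theorem 1, $R_{\rm rand}(k)$ is polynomial in $d$, uniformly in $k$.

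### C. Mean Tracking and Support Vector Machines

Write $G(y)=(1-y)^{-(d-1)/2}$, with $d\ge2$.

**Proposition 1.** *Let $W$ be the Euclidean ball of radius $A$ about $0$ in $\mathbb R^d$. Suppose $\ell$ extends continuously to $\mathbb R^d\times Z$, and each $\ell(\cdot,z)$ is $\sigma$-strongly convex with $\beta$-Lipschitz gradient. Suppose the gradients $\nabla\ell(0,z)$ have norm at most $\sigma A$ and include every vector of norm at most $r_0$. Put $\kappa=\beta/\sigma$. Then*
$$\chi(a,b)\ge G\Big(\frac a{\kappa b}\Big)\quad\text{if }0<a<b\le\frac{r_0^2}{2\beta},$$
$$\chi(a,b)\le\frac{4\kappa d^2}{b-\kappa a}\,G\Big(\frac{\kappa a}b\Big)\quad\text{if }0<\kappa a<b\le1 .$$

*Proof.* For a uniform unit vector $\xi$ and $0\le s<1$,
$$\frac1{2d\,G(s^2)}\le\Pr[\xi_1\ge s]\le\frac1{2G(s^2)}. \tag{5}$$
Indeed, the area of a cap lies between that of its base disc and that of the hemisphere over this disc. Also, the volume of the unit $d$-ball is at most twice that of the unit $(d-1)$-ball.

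*Lower bound.* Take the incumbent to be $0$. Given $v$ with mean $x$, choose $\gamma$ uniformly from a hemisphere of radius $\sqrt{2\beta b}$ on which $\langle\gamma,x\rangle\ge0$. Let $z$ be a record with $\nabla\ell(0,z)=\gamma$. Then
$$\ell(v,z)\ge\ell(0,z),\qquad\ell(-\gamma/\beta,z)\le\ell(0,z)-b,$$
and $-\gamma/\beta\in W$. So the point mass at $z$ lies in $\mathcal B(v)$.

Strong convexity gives $g_0(w,z)\le-\langle\gamma,w\rangle-\sigma\|w\|^2/2$. This exceeds $a$ only if the cosine between $w$ and $-\gamma$ exceeds $\sqrt{a/(\kappa b)}$. By (5), for each $w$ this has probability at most $1/G(a/(\kappa b))$. Payoffs are at most $1$, so for every panel some $\gamma$ gives at most this expected payoff.

*Upper bound.* For $f=\ell(\cdot,p)$ and $\|w\|\ge A$, we have $\langle\nabla f(w),w\rangle\ge\sigma\|w\|^2-\sigma A\|w\|\ge0$. Thus radial projection onto $W$ never increases $f$.

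Given $u$ with mean $x$, deploy $x$. Set
$$y=\kappa a/b,\qquad s^2=y+(1-y)/d,\qquad r=s\sqrt{2\sigma b}/\beta,$$
and let the challenger be the projection of $x+r\xi$.

If $\rho(x,p)\ge b$, then $\|\nabla f(x)\|\ge\sqrt{2\sigma b}$. When the cosine between $\xi$ and $-\nabla f(x)$ is at least $s$, Jensen's inequality and smoothness show that the gain over $u$ is at least
$$rs\sqrt{2\sigma b}-\frac{\beta r^2}2=\frac{s^2b}\kappa=a+\frac{b-\kappa a}{\kappa d}.$$
Since $1-s^2=(1-y)(1-1/d)$, (5) shows that this event has probability at least $1/(4dG(y))$. ∎

**Mean tracking.** Let $W=Z$ be the unit ball and $\ell(w,z)=\|w-z\|^2/4$. The excess risk is a quarter of the squared distance to the global mean. Here $\kappa=1$ and $r_0^2/(2\beta)=1/4$.

Allow distance $\Delta>0$ offline and $\alpha\Delta<1$ online, where $\alpha>1$. For randomized schedulers the distance is measured in root mean square. Taking $\eta=\Theta(1/d)$ gives $D=O(d\log d)$ by a net, and the shifts of $4\eta$ change $G$ only by constant factors. For $k$ at least a suitable multiple of $d^2\log d$, both $R_{\rm rand}(k)$ and $R_{\rm det}(k)/k$ are therefore
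$$\Big(\frac\alpha{\sqrt{\alpha^2-1}}\Big)^d$$
up to factors polynomial in $d$. This is the exact exponential rate for a multi-site form of the tracking problem of [2].

**The SVM of [1].** Its loss is $\frac12\big(0.1\|w\|^2+([1-y\langle w,x\rangle]^+)^2\big)$, with labels $y=\pm1$. Take $\|x\|\le1$ and $A=10$, and divide the loss by $66$ to bring it into $[0,1]$. Proposition 1 applies with $\kappa=11$ and $r_0^2/(2\beta)>1/146$.

For $22\varepsilon\le\varepsilon'\le1/150$, choose $\eta=\varepsilon/40$, so that $D=O(d)$. For all large $d$, and $k$ at least a suitable multiple of $d$,
$$\ln R_{\rm rand}(k)=\Theta(d\,\varepsilon/\varepsilon'),$$
with absolute constants in the $\Theta$.

## VI. Related Work

Three lines of research are closest to this paper.

### A. Aggregation Control for Federated Learning

Jin et al. [1] jointly control telemetry flows, computing resources and aggregations. Their ratio concerns a program in which convergence is a lower bound on the number of aggregations. Kamp et al. [9] synchronize when a local model strays from a reference model, and bound communication in terms of cumulative loss. DriftGuard [16] schedules federated retraining under asynchronous drift.

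These works study particular control rules. Theorem 2 applies to all accurate schedulers. We do not model the flow-selection and provisioning costs of [1].

### B. Distributed Monitoring

Continuous monitoring has a developed theory of worst-case communication [14, 17, 18], including savings from randomization. Geometric monitoring [7] introduced local safe regions for general functions, and was applied to least squares in [8].

On the competitive side, Yi and Zhang [2] obtain a ratio polynomial in the dimension for a single observer. Davis, Edmonds and Impagliazzo [3] treat scalar allocations and sensor readings with resource augmentation. Tang, Li and Tao [4] track one-dimensional aggregates over networks. Mäcker et al. [5] and Lam et al. [6] monitor order relations against offline filters.

We take the benchmark and the relaxed online tolerance from this literature, although we count aggregations where it usually counts messages. To our knowledge, it contains no characterization of the competitive ratio across learning tasks.

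### C. Private Learning

Beimel, Nissim and Stemmer [10] characterize pure private learning by probabilistic representations. Feldman and Xiao [19] relate these to one-way communication complexity.

The relation (4) is an adaptation of [10]. The new steps are the challenger game, the scheduling bounds of Theorems 1 and 2, and the conversion of panels into a prior in Lemma 4. Theorem 3 compares two complexities; it does not assert that our schedulers are private.

## VII. Conclusion

With enough sites, the cost of preserving convergence through local triggers is determined by the challenger number, up to a small shift of the tolerances and factors polynomial in $D$ and $1/\eta$. On a logarithmic scale, and up to changes of accuracy, the randomized cost corresponds to the sample complexity of pure private learning. Polynomial ratios are possible for sparse predictors, while the SVM of [1] has a ratio exponential in its dimension at the tolerances considered above. Two questions remain open: a characterization for a small fixed number of sites, and the additional cost of limiting computation and message sizes.
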